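# NEWTON'S TRAJECTORIES WITH FIXED WEIGHTS FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Preliminaries

Many primal-dual versions of Newton's method for linear programming follow a curve on which the products of complementary variables keep fixed proportions [9]. Evtushenko, Moretti and Zhadan [5] studied a wider family of flows, in which the dual rate is $\lambda$ times the primal rate. They describe the Newton direction by an indicator vector $y$. Their iteration bound for steepest descent [5, Theorem 3] is proportional to $1+\sigma$, where $\sigma$ is an assumed bound on $\|y\|_\infty$. On the central path of a program with $n$ inequalities one may take $\sigma$ of order $\sqrt n$. The flow, however, can start at any interior pair, and the start assigns a fixed positive weight to each inequality.

In this paper we ask whether, for a given feasible polytope, the weights can be chosen once for all objectives so that $\sigma$ is much smaller than $\sqrt n$. The answer depends on the dimension $d$ of the polytope and on $\lambda$. Normalize the problem as in (1) below, and consider the trajectories until the duality gap reaches $\varepsilon$.

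- For $d=2$ and $\lambda=1$, suitable weights on the sides give $\sigma=O(\ln(1/\varepsilon))$, whatever the number of sides. This order is sharp.
- For $d=3$ and $\lambda=1$, there is a polytope with at most $n$ facets on which every choice of weights gives $\sigma\ge\sqrt n/\ln^3n$, already for $\varepsilon$ of order $\ln^{-4}n$. Following the trajectory within a constant factor in the slacks takes $\Omega(\sqrt n/\ln^2n)$ segments on average over the objectives. Adding weighted redundant inequalities does not help.
- For every $d$ and $\lambda=d+2$, weights and redundant inequalities together give $\sigma\le(d+3)/2$.

The second statement is the main result. Lee and Sidford [8] replaced $\sqrt n$ by $\sqrt d$, up to logarithmic factors, by changing the weights of the logarithmic barrier during the computation. Our result shows that no reweighting made in advance can do this, even in dimension three.

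All statements concern the continuous trajectories and polygonal lines close to them. They do not cover weights that depend on the objective, wide neighborhoods, or the discrete steepest descent of [5], whose weights drift.

The paper is organized as follows. Section 2 describes the trajectories, and Section 3 reviews the cases studied earlier. In Section 4 we construct the weights in the plane. Section 5 contains the two lower bounds, and Section 6 treats unequal rates.

Let $B$ be the Euclidean unit ball in $\mathbb R^d$. We consider polytopes

$$
P=\{u\in\mathbb R^d:\ x_i(u)=1-a_i^\top u\ge0,\ 1\le i\le n\},\qquad \tfrac12B\subset P\subset dB. \tag{1}
$$

By John's theorem, every convex body has affine coordinates in which it lies between $B$ and $dB$, so (1) is only a normalization. For a unit vector $g$ consider

$$
\textbf{(P)}\qquad \text{maximize } g^\top u\quad\text{subject to } x(u)\ge0,
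$$

$$
\textbf{(D)}\qquad \text{minimize } \sum v_i\quad\text{subject to } \sum v_ia_i=g,\quad v\ge0.
$$

In the variables $x,v$ this is a pair in standard form with $n-d$ equality constraints. The duality gap is $\varphi=x^\top v$. It is at least the *objective error* $\max_{u'\in P}g^\top u'-g^\top u$.

An *extension* of (1) is obtained by appending finitely many inequalities $1-a^\top u\ge0$ with $a$ in the polar set $P^\circ$. Up to positive factors, these are all the nontrivial valid inequalities. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2. Trajectories with Fixed Weights

For a strictly feasible pair, let $h\in\mathbb R^d$ minimize $\sum x_iv_i(1-a_i^\top h/x_i)^2$, and put

$$
z_i=a_i^\top h/x_i,\qquad y_i=1-z_i.
$$

The vector $y$ is the indicator of [5]. With the primal rate scaled to one, the flow [5, (33)] is

$$
\dot u=h,\qquad \dot x_i=-x_iz_i,\qquad \dot v_i=-\lambda v_iy_i. \tag{2}
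$$

We assume $\lambda\ge1$. The normal equations $\sum v_iy_ia_i=0$ imply $\sum x_iv_iy_iz_i=0$, that is,

$$
\sum x_iv_iz_i=\sum x_iv_iz_i^2,\qquad \sum x_iv_iy_i=\sum x_iv_iy_i^2. \tag{3}
$$

Hence $\dot\varphi=-\sum x_iv_i(z_i+\lambda y_i)\le-\varphi$.

The system (2) has the first integrals $x_i^\lambda v_i=w_ie^{-\lambda t}$; see [5, (36)]. We call the positive numbers $w_i$ the *weights*. Multiplying all weights by the same number only shifts the time. Put

$$
F=-\sum w_i\ln x_i\quad(\lambda=1),\qquad F=\frac1{\lambda-1}\sum w_ix_i^{1-\lambda}\quad(\lambda>1).
$$

The Hessian $H$ of $F$ is positive definite, and $\nabla F$ is a diffeomorphism of $\operatorname{int}P$ onto $\mathbb R^d$. The trajectory and its gap are given by

$$
\nabla F(u(t))=e^{\lambda t}g,\qquad \varphi=\frac{\sum w_ix_i^{1-\lambda}}{\|\nabla F(u)\|}. \tag{4}
$$

For $\lambda=1$ we also have $Hh=\nabla F$.

As $t\to-\infty$, every trajectory tends to the minimizer of $F$. Every other interior point lies on the trajectory of exactly one objective. For given $w$ and $\lambda$, both $y$ and $\varphi$ are functions of $u$ alone. Therefore the best indicator bound valid for all objectives down to the gap $\varepsilon$ is

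$$
\sigma(\varepsilon)=\sup\{\|y(u)\|_\infty:\ u\in\operatorname{int}P,\ \varphi(u)\ge\varepsilon\}.
$$

A large indicator at one point need not cost many steps. We therefore also use a variant of the straight line complexity of [2]. For an arc $\Gamma\subset P$ and $Q\ge1$, let $N_Q(\Gamma)$ be the least number of segments in $P$ with the following property: for every $u\in\Gamma$, one of the segments contains a point $u'$ with $x(u')\le Qx(u)$.

A method whose polygonal line follows $\Gamma$ within a factor $Q$ in every slack makes at least $N_Q(\Gamma)$ steps. Conversely, by (2), the functions $\ln x_i$ have speed at most $1+\|y\|_\infty$. So an arc of duration $T$ on which $\varphi\ge\varepsilon$ satisfies

$$
N_2(\Gamma)\le1+2(1+\sigma(\varepsilon))T. \tag{5}
$$

## 3. Special Cases

Several choices of weights have been investigated before. We list those closest to our question.

$\boxed{\mathbf{1.}}$ Equal weights and $\lambda=1$ give the central path. Here (3) reads $\sum(y_i-\frac12)^2=n/4$, so $\sigma(\varepsilon)\le(1+\sqrt n)/2$ for every polytope. Todd and Ye [12] proved a lower bound of order $n^{1/3}$ for a class of long-step methods associated with this path.

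$\boxed{\mathbf{2.}}$ Integer weights amount to repeating inequalities. Deza, Nematollahi and Terlaky [4] repeated redundant inequalities of a Klee–Minty cube and obtained about $\sqrt n$ turns of the central path, up to logarithmic factors. Their weights are chosen to make the path bad. Our lower bounds hold for the best weights.

$\boxed{\mathbf{3.}}$ The tropical examples of [1, 3] require exponentially many segments, in [3] for any self-concordant barrier. They have growing dimension and very large coefficients. Since they also apply to barriers with parameter $O(d)$, they do not separate such barriers from weighted logarithmic ones. Our example has dimension three and integer coefficients of size $O(n)$.

$\boxed{\mathbf{4.}}$ Lee and Sidford [8] recompute the weights at the current point. In fixed dimension, their number of iterations per halving of the gap is polylogarithmic in $n$.

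$\boxed{\mathbf{5.}}$ Fine discretizations of curved feasible sets, and their semi-infinite limits, were studied by Powell [11], Tunçel and Todd [13], and Vanderbei [14]. Our examples are also such discretizations, but the measure on the constraints is arbitrary.

## 4. Choice of Weights in the Plane

The construction rests on the following property of polygons.

**Lemma 1.** *Let $M$ be a convex polygon with $B\subset M\subset2B$. Suppose that $u\in\operatorname{int}M$, $u-\xi\in M$ and $u+\xi\in\partial M$. Then the sides whose inequalities are violated at $u+2\xi$ have total length at least $\|\xi\|/4$.*

**Proof.** Put $q=u+2\xi$. Since $\|\xi\|\le2$, we have $\|q\|\le4$. The sides in question form a connected arc containing $u+\xi$. Every ray from $q$ that meets $M$ enters it through this arc.

Let $L$ be the length of the arc; we may assume $L<\|\xi\|$. The arc lies in the disc of radius $L$ about $u+\xi$, which is seen from $q$ under the half-angle $\arcsin(L/\|\xi\|)$. The disc $B\subset M$ is seen under a half-angle of at least $\arcsin(1/4)$. Hence $L\ge\|\xi\|/4$. $\square$

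**Theorem 1.** *Let $d=2$, $\lambda=1$ and $0<\varepsilon\le1/2$. Suppose that the inequalities in (1) define distinct sides of $P$. Then there are weights for which $\sigma(\varepsilon)\le C\ln(1/\varepsilon)$.*

**Proof.** Put $\delta=c_0\varepsilon^3$, where $c_0$ is a small absolute constant. Orient $\partial P$. Let $\nu_i$ be the length of the side $E_i$ plus the exterior angle at its forward end. Then $2\pi\le\sum\nu_i\le6\pi$.

For each index $j$ and each integer power of two $r\in[\delta,8]$, consider the cap

$$
P_{jr}=P\cap\{x_j\le3r\}.
$$

Choose affine coordinates in which $B\subset P_{jr}\subset2B$. Let $\|\cdot\|_{jr}$ be the norm in these coordinates, and let $L_{jr}(i)$ be the length of $E_i\cap P_{jr}$ in this norm. Then $\sum_iL_{jr}(i)\le4\pi$. The matrix

$$
T_{ij}=\nu_i+\sum_rL_{jr}(i)
$$

is positive, and its column sums are at most $C\ln(1/\delta)$. We take its Perron vector as the weights:

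$$
Tw=\Lambda w,\qquad \sum w_i=1,\qquad \Lambda\le C\ln(1/\delta),\qquad w_i\ge\nu_i/\Lambda. \tag{6}
$$

First we bound the indicator at a point $u$ with $\min x_i\ge\delta$. We may assume $z\ne0$. Put $\xi=\pm h/\|z\|_\infty$ and $\zeta_i=a_i^\top\xi/x_i$, with the sign chosen so that $\max\zeta_i=1$. Then $u-\xi\in P$ and $u+\xi\in\partial P$. The inequalities violated at $u+2\xi$ are those with indices in $J=\{i:\zeta_i>1/2\}$.

Fix $j$. Since $\delta\le x_j\le5$, we can choose $r$ with $r/2<x_j\le r$. The points $u\pm\xi$ lie in $P_{jr}$, and $u+2\xi$ satisfies the inequality $x_j\le3r$. Lemma 1 gives

$$
\sum_{i\in J}L_{jr}(i)\ge\|\xi\|_{jr}/4.
$$

On the unit disc inscribed in the cap, $x_j$ takes values in $[0,3r]$. Therefore $|a_j^\top\xi|\le\frac32r\|\xi\|_{jr}$, and

$$
|\zeta_j|\le3\|\xi\|_{jr}\le12\sum_{i\in J}T_{ij}.
$$

Multiplying by $w_j$ and summing, we obtain

$$
\sum w_j|\zeta_j|\le12\Lambda\sum_{i\in J}w_i\le48\Lambda\sum w_i\zeta_i^2.
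$$

On the other hand, (3) gives $\|z\|_\infty\sum w_i\zeta_i^2\le\sum w_i|\zeta_i|$. Thus $\|z\|_\infty\le48\Lambda$.

It remains to show that $\varphi(u)\ge\varepsilon$ implies $\min x_i\ge\delta$. Suppose that $\beta=\min x_i<\delta$, and write $u=(1-\beta)p$ with $p\in\partial P$. Starting with a side that contains $p$, list consecutive sides in the forward direction until the sum of their $\nu_i$ first reaches $\sqrt\beta$.

Each listed side is reached from $p$ by a boundary path of length at most $\sqrt\beta$, with total turning at most $\sqrt\beta$. Its line is therefore within distance $\beta$ of $p$. Since $\|a_i\|\le2$, we get $x_i(p)\le2\beta$ and $x_i(u)\le3\beta$ for the listed sides. By (4) and (6),

$$
\frac1{3\Lambda\sqrt\beta}\le\sum\frac{w_i}{x_i}=1+u^\top\nabla F\le1+\frac2\varphi\le\frac3\varepsilon.
$$

Hence $\beta\ge\varepsilon^2/(81\Lambda^2)$. This exceeds $\delta$ if $c_0$ is small enough, a contradiction. $\square$

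## 5. Lower Bounds for Equal Rates

In this section $\lambda=1$ and $d\in\{2,3\}$. Both examples approximate a cube with slightly curved faces. No choice of weights makes $F$ nearly constant on all these faces, and this forces the trajectories to slide along them.

Let $0<\kappa\le1/10$, and let $f$ range over the $2d$ signed coordinate unit vectors. Define

$$
k_f(u)=1-f^\top u-\kappa\|u\|^2,\qquad k=\min_fk_f,\qquad K=\{k\ge0\},\qquad K_f=K\cap\{k_f=0\}.
$$

The functions $k_f$ are concave and 2-Lipschitz on $3B$. For every $q\in\mathbb R^d$, the function

$$
\ell_{fq}(u)=k_f(u)+\kappa\|u-q\|^2 \tag{7}
$$

is affine and nonnegative on $K$.

Let $0<\eta\le1/2$. Choose finite sets $Z_f$ such that every point of $K_f$ is within distance $\eta$ of $Z_f$. Define $P$ by the inequalities $\ell_{fq}\ge0$, $q\in Z_f$. Dividing each by $\ell_{fq}(0)\ge1$ puts it in the form used in (1).

At every point of $\partial K$, one of the functions $\ell_{fq}$ is at most $\kappa\eta^2$. Looking along rays from the origin, we get $K\subset P\subset(1-\kappa\eta^2)^{-1}K$. Consequently

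$$
\tfrac12B\subset P\subset2B,\qquad k_f\ge-4\kappa\eta^2\ \text{ on }P. \tag{8}
$$

We first show that Theorem 1 is sharp.

**Theorem 2.** *For every sufficiently small $\varepsilon$ there is a polygon satisfying the assumptions of Theorem 1 such that, for $\lambda=1$ and all weights on its sides, $\sigma(\varepsilon)\ge c\ln(1/\varepsilon)$.*

**Proof.** Take $\kappa=\varepsilon^{1/6}$ and $\eta=\kappa^2$. Choose $Z_f$ in the relative interior of the arc $K_f$, so that the inequalities define distinct sides. Normalize $\sum w_i=1$. Up to an additive constant, $F=-\sum w_i\ln\ell_i$, where the $\ell_i$ are the functions (7).

Let $W_f$ be the total weight attached to $Z_f$. After a rotation we may assume that $W_{f'}\ge1/4$ for $f'=(0,1)$. Put $f=(1,0)$ and consider the arc

$$
J=\{u\in K:\ k_f(u)=\kappa\eta^2,\ 0\le u_2\le1-3\kappa\}.
$$

The other three functions $k_{f''}$ are at least $\kappa$ on $J$. Thus $\|\nabla F\|\le C\kappa^{-5}$ there, and $\varphi\ge\varepsilon$ by (4).

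At the end $u_2=1-3\kappa$, all the functions $\ell_{fq}$ and $\ell_{f'q}$ are at most $C\kappa$. So at this point $F\ge(W_f+W_{f'})\ln(1/\kappa)-C$. On the part $u_2\le1/2$ we have $\ell_{fq}\ge\kappa(u_2-q_2)^2$, and all other $\ell_i$ are at least $1/4$. The mean of $F$ over this part is therefore at most $W_f\ln(1/\kappa)+C$. Hence the variation of $F$ on $J$ is at least $\frac14\ln(1/\kappa)-C$.

Put $s=\max_J\|z\|_\infty$. For $u\in J$ the points $u\pm h/s$ lie in $P$, so (8) gives

$$
\|h\|\le Cs\eta,\qquad |\nabla k_f^\top h|\le Cs\kappa\eta^2.
$$

Let $\xi$ be the unit tangent of $J$. Since $\nabla F=Hh$,

$$
\xi^\top\nabla F=\sum w_i\,\frac{(\nabla\ell_i^\top\xi)(\nabla\ell_i^\top h)}{\ell_i^2}.
$$

For $\ell_i=\ell_{fq}$ we have $\nabla\ell_i=\nabla k_f+2\kappa(u-q)$. With $r=\|u-q\|$, the fraction has modulus at most

$$
\frac{Cs\,r(\eta^2+\eta r)}{(\eta^2+r^2)^2}\le\frac{Cs\eta}{\eta^2+r^2},
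$$

and the integral of this over $J$ is at most $Cs$. For the other indices the fraction has modulus at most $Cs\eta/\kappa^2=Cs$. So the variation of $F$ on $J$ is at most $Cs$. It follows that $\sigma(\varepsilon)\ge s-1\ge c\ln(1/\varepsilon)$. $\square$

We now turn to the main result.

**Theorem 3.** *For every sufficiently large $n$ there is a polytope $P\subset\mathbb R^3$ with $\frac12B\subset P\subset2B$, given by at most $n$ inequalities with integer coefficients of modulus at most $Cn$, that has the following property. Let $\lambda=1$ and $\varepsilon_n=c\ln^{-4}n$. For every extension and all positive weights, there is a time interval $I$ of length at most $C\ln\ln n$ such that the arcs*

$$
\Gamma(g)=\{u(t):\ t\in I,\ \text{the objective error of }u(t)\text{ is at least }\varepsilon_n\}
$$

*satisfy*

$$
\mathbb E\,N_Q(\Gamma(g))\ge\frac{c\sqrt{n/Q}}{\ln^2n}\qquad\text{for all }Q\ge1. \tag{9}
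$$

*The mean is taken over $g$ uniform on the unit sphere, with the weights held fixed. In particular, $\sigma(\varepsilon_n)\ge\sqrt n/\ln^3n$.*

By (5) and the first case of Section 3, the bound on $\sigma$ and the bound (9) for $Q=2$ are optimal up to logarithmic factors.

The proof uses three lemmas. Let $d=3$, and define the following sets.

- $S_f$ is the part of $K_f$ where the two coordinates orthogonal to $f$ have modulus at most $1-4\kappa$. On it, $k_{f'}\ge\kappa$ for all $f'\ne f$. Put $S=\bigcup S_f$.
- $\mathcal A\subset S$ is the union of six annuli. The annulus in $S_f$ consists of the points whose distance from the axis $\mathbb Rf$ lies in $[\rho_0/2,\rho_0]$, where $\rho_0\le1/2$.
- $\mathcal C\subset S$ consists of the points near the corners, all of whose coordinates have modulus at least $1-5\kappa$.

The sets $S$, $\mathcal A$ and $\mathcal C$ are invariant under the symmetries of the cube. Angle brackets denote means with respect to area. Put $\psi(s)=-\ln(1-s)-s\ge0$.

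**Lemma 2.** *One can fix $\rho_0$ and $\kappa$, with $1/\kappa$ an integer, so that for all $a\in K^\circ$*

$$
\langle\psi(a^\top p)\rangle_{\mathcal A}\le C\|a\|^2,\qquad
\langle\psi((1-\kappa)a^\top p)\rangle_{\mathcal C}-\langle\psi(a^\top p)\rangle_{\mathcal A}\ge\frac{\|a\|^2}{32}.
$$

**Proof.** The even part of $\psi$ is

$$
\chi(s)=-\tfrac12\ln(1-s^2)=\sum_{j\ge1}\frac{s^{2j}}{2j}.
$$

For $\rho\le1/2$, the circle of radius $\rho$ about the axis in $K_f$ has center $\theta_\rho f$, where $\theta_\rho+\kappa(\theta_\rho^2+\rho^2)=1$. We have $1/2\le\theta_\rho\le1$ and $\theta_0-\theta_\rho\ge\kappa\rho^2/2$. Since $\theta_0B\subset K$, the number $\beta_\rho=\theta_\rho\|a\|$ is at most $1-\kappa\rho^2/2$.

On this circle, $1-a^\top p=(1-\theta_\rho a^\top f)(1-s\cos\phi)$ with $0\le s\le\min\{1,\,2\rho\beta_\rho/(1-\beta_\rho)\}$. The mean of $-\ln(1-s\cos\phi)$ is

$$
\ln\frac2{1+\sqrt{1-s^2}}\le s^2.
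$$

Average over the six circles. The linear term of $\psi$ cancels, and the power series of $\chi$ shows that $\sum_f\chi(\theta_\rho a^\top f)\le2\chi(\beta_\rho)$. So the mean of $\psi(a^\top p)$ over the six circles is at most

$$
\frac13\chi(\beta_\rho)+\min\Big\{1,\ \frac{4\rho^2\beta_\rho^2}{(1-\beta_\rho)^2}\Big\}.
$$

We have $\chi(s)\ge s^2/2$, and $\chi(s)\to\infty$ as $s\to1$. Hence $\rho_0$ can be fixed, independently of $\kappa$, so that the minimum is at most $\chi(\beta_\rho)/6$ for all $\rho\le\rho_0$. With $\beta=\beta_{\rho_0/2}$ we obtain

$$
\langle\psi(a^\top p)\rangle_{\mathcal A}\le\tfrac12\chi(\beta),\qquad \beta\le1-\kappa\rho_0^2/8. \tag{10}
$$

By symmetry, $\langle(a^\top p)^2\rangle_{\mathcal C}\ge(1-5\kappa)^2\|a\|^2$. Jensen's inequality for the convex function $\chi(\sqrt{\cdot}\,)$ then gives

$$
\langle\psi((1-\kappa)a^\top p)\rangle_{\mathcal C}=\langle\chi((1-\kappa)a^\top p)\rangle_{\mathcal C}\ge\chi((1-6\kappa)\beta).
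$$

The function $\ln\chi(e^s)$ is convex, so the ratio $\chi((1-6\kappa)\beta)/\chi(\beta)$ does not increase with $\beta$. At $\beta=1-\kappa\rho_0^2/8$, its numerator and denominator are both $\frac12\ln(1/\kappa)+O(1)$. Fix $\kappa$ so small that the ratio is at least $3/4$.

The difference in the statement is then at least $\chi(\beta)/4\ge\|a\|^2/32$. With $\kappa$ fixed, the first inequality follows from (10). $\square$

From now on $\kappa$ is this absolute constant. Take $\eta=1/\lfloor c\sqrt n\rfloor$, and let $Z_f$ consist of the points of $\eta\mathbb Z^3$ within distance $\eta$ of $K_f$. For a suitable $c$ there are at most $n$ inequalities. After division by $\kappa\eta^2$, the functions (7) have integer coefficients of size $O(n)$.

Fix an extension and its weights. All the vectors $a_i$ belong to $P^\circ\subset K^\circ$. Write

$$
F(u)=b^\top u+\sum w_i\psi(a_i^\top u),\qquad b=\sum w_ia_i,\qquad m=\sum w_i\|a_i\|^2,
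$$

and scale the weights so that $\|b\|+m=1$.

For $p\in S_f$, the outer unit normal of $K$ is $g(p)=(f+2\kappa p)/\gamma$, where $\gamma=\sqrt{1+4\kappa}$. Taylor's formula gives

$$
\gamma\,g(p)^\top(p-u)=k_f(u)+\kappa\|u-p\|^2. \tag{11}
$$

Define $u_p(r)$ by $\nabla F(u_p(r))=rg(p)$. This is the trajectory of the objective $g(p)$ at time $t=\ln r$.

For $u\in\operatorname{int}P$, put $s_i=a_i^\top u$. Then

$$
\nabla F(u)^\top(p-u)=b^\top(p-u)+\sum w_i\,\frac{s_i(a_i^\top p-s_i)}{1-s_i}.
$$

If $s_i\ge1/2$, the fraction is at most $s_i\le2s_i^2$. Otherwise it is at most $2|s_i|\,|a_i^\top p-s_i|$. In both cases it is at most $C\|a_i\|^2$, so the whole expression is at most $C$. Together with (8) and (11), this yields

$$
-C\eta^2\le g(p)^\top(p-u_p(r))\le C/r,\qquad \|u_p(r)-p\|\le C(\eta+r^{-1/2}). \tag{12}
$$

Put $R=C_1\ln^2n$, where the constant $C_1\ge1$ will be chosen later. The constants in the next two lemmas do not depend on $C_1$. The terms $o(1)$ tend to zero as $n\to\infty$, uniformly in the extension, the weights and $p$.

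**Lemma 3.** *For large $n$, $\ \int_S\|u_p(R)-p\|\,dp\ge c/R$.*

**Proof.** Consider the smooth function

$$
G(p)=\min_u\{F(u)+Rg(p)^\top(p-u)\},\qquad p\in S.
$$

The minimum is attained at $u_p(R)$. The derivative of $G$ along a tangent vector $\xi$ equals $(2\kappa R/\gamma)\,\xi^\top(p-u_p(R))$. Each $S_f$ is a smooth graph over a square, so the $L^1$ Poincaré inequality gives

$$
\Omega:=\sum_f\min_{s\in\mathbb R}\int_{S_f}|G-s|\,dp\le CR\int_S\|u_p(R)-p\|\,dp.
$$

It suffices to prove that $\Omega\ge c$.

Clearly $G(p)\le F(p)$. Since $F$ is convex and $F(0)=0$, we have $F(u)\ge F((1-\kappa)u)/(1-\kappa)$. On $(1-\kappa)P$ all slacks are at least $\kappa$, so the gradient

$$
\nabla F=b+\sum w_i(a_i^\top u)\,a_i/x_i \tag{13}
$$

is bounded there by $C$. By (12), it follows that $G(p)\ge F((1-\kappa)p)/(1-\kappa)-o(1)$. As $\psi\ge0$, we conclude that

$$
\sum w_i\psi((1-\kappa)a_i^\top p)-o(1)\ \le\ G(p)-b^\top p\ \le\ \sum w_i\psi(a_i^\top p). \tag{14}
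$$

The function $b^\top p$ has mean zero on $\mathcal A$ and on $\mathcal C$. Lemma 2 and (14) therefore give

$$
\langle G\rangle_{\mathcal C}-\langle G\rangle_{\mathcal A}\ge m/32-o(1).
$$

Each face carries one sixth of $\mathcal A$ and one sixth of $\mathcal C$. So the left side does not change when a constant is subtracted from $G$ on one face, and it is at most $C\Omega$. Thus $m\le C\Omega+o(1)$.

Lemma 2 and (14) also give $\int_{\mathcal A}|G-b^\top p|\,dp\le Cm+o(1)$. Hence

$$
\sum_f\min_{s\in\mathbb R}\int_{\mathcal A\cap S_f}|b^\top p-s|\,dp\le\Omega+Cm+o(1).
$$

The left side is a fixed norm of $b$, so it is at least $c\|b\|$. Altogether, $1=\|b\|+m\le C\Omega+o(1)$. $\square$

Lemma 3 says that at time $\ln R$ an average trajectory still has a distance of at least $c/R$ to travel. We next show that it covers little of this distance away from the boundary.

By (12), if $p\in S_f$, $r\ge R$ and $n$ is large, then $k_{f'}(u_p(r))\ge\kappa/2$ for all $f'\ne f$. We call the point $u_p(r)$ *deep* if $k_f(u_p(r))\ge\eta^2$, and *shallow* otherwise. Let $L(p)$ be the Euclidean length of the deep part of the curve $\{u_p(r):r\ge R\}$.

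**Lemma 4.** *For large $n$, $\ \int_SL(p)\,dp\le CR^{-3/2}\ln n$.*

**Proof.** Fix $f$. The deep points belong to the set

$$
U=\{u:\ k_f\ge\eta^2,\ \ k_{f'}\ge\kappa/2\ \ (f'\ne f),\ \ \|\nabla F\|\ge R\}\subset K.
$$

We have $du_p/dr=H^{-1}\nabla F/r$ and $r=\|\nabla F\|$. The map $(p,r)\mapsto rg(p)$ is injective on $S_f\times[R,\infty)$, and its Jacobian is a constant times $r^2$. Changing variables first to $\nabla F$ and then to $u$, we obtain

$$
\int_{S_f}L(p)\,dp\le C\int_U\frac{\|H^{-1}\nabla F\|\,\det H}{\|\nabla F\|^3}\,du. \tag{15}
$$

Let $\mu_1\le\mu_2\le\mu_3$ be the eigenvalues of $H$ at $u\in U$. We first bound $\mu_2$. Take a unit vector $\xi$ orthogonal to $\nabla k_f(u)$. For $0\le s\le\kappa/4$ we have $k(u\pm s\xi)\ge-s^2$. Since $k$ is concave and $k(0)=1$, the points $(u\pm s\xi)/(1+s^2)$ lie in $K$. Therefore

$$
s|a_i^\top\xi|\le x_i+s^2.
$$

The symmetry of $K$ gives $x_i\le2$. So we may take $s=\kappa\sqrt{x_i}/8$, and we get $(a_i^\top\xi)^2\le Cx_i$. By (13),

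$$
\sum_{x_i<1/2}\frac{w_i}{x_i}\le4\sum\frac{w_i(a_i^\top u)^2}{x_i}=4(\nabla F-b)^\top u\le C\|\nabla F\|.
$$

Consequently

$$
\xi^\top H\xi=\sum\frac{w_i(a_i^\top\xi)^2}{x_i^2}\le4m+C\sum_{x_i<1/2}\frac{w_i}{x_i}\le C\|\nabla F\|.
$$

This holds for all unit vectors of a plane, so $\mu_1\le\mu_2\le C\|\nabla F\|$.

Next, (13) and the Cauchy–Schwarz inequality give $((\nabla F-b)^\top\xi)^2\le C\,\xi^\top H\xi$ for every vector $\xi$. Hence $\|H^{-1}\nabla F\|\le\mu_1^{-1}+C\mu_1^{-1/2}$, and

$$
\|H^{-1}\nabla F\|\det H\le C(1+\sqrt{\mu_1})\,\mu_2\mu_3\le C\|\nabla F\|^{3/2}\operatorname{tr}H.
$$

The right side of (15) is thus at most

$$
CR^{-3/2}\sum w_i\|a_i\|^2\int_Ux_i^{-2}\,du.
$$

It remains to bound each of these integrals by $C\ln n$.

For $u\in K$, the point $(1+k(u)/4)u$ also lies in $K$. Hence $x_i\ge k/5$ on $K$, and $x_i\ge\eta^2/5$ on $U$. Let $s\le1/2$, and suppose that the cap $K\cap\{x_i\le s\}$ is nonempty. Then $\|a_i\|\ge1/4$, so the cap lies in a slab of width $4s$. At the midpoint of two of its points $u,u'$ we have

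$$
\kappa\|u-u'\|^2/4\le k\le5s.
$$

The cap therefore has diameter at most $C\sqrt s$ and volume at most $Cs^2$. Each dyadic range of values of $x_i$ contributes at most $C$ to the integral, and there are $O(\ln n)$ such ranges. $\square$

**Proof of Theorem 3.** By Lemmas 3 and 4, we can fix $C_1$ so that, for large $n$,

$$
\int_S\big(\|u_p(R)-p\|-L(p)\big)\,dp\ge c/R.
$$

Let $c_1$ be a small constant. Let $r_p$ be the least $r\ge R$ with $g(p)^\top(p-u_p(r))\le c_1/R^2$. By (12), $r_p\le CR^2/c_1$. By (8) and (11), $\|u_p(r_p)-p\|\le C(\eta+\sqrt{c_1}/R)$. So we can fix $c_1$ such that the displacement $D(p)=\|u_p(R)-u_p(r_p)\|$ satisfies

$$
\int_S\big(D(p)-L(p)\big)\,dp\ge c/R. \tag{16}
$$

Take $I=[\ln R,\ \ln(CR^2/c_1)]$ and $\varepsilon_n=c_1/R^2$. Since $p\in P$, the arc $\{u_p(r):R\le r<r_p\}$ is contained in $\Gamma(g(p))$.

Fix $p\in S_f$, and take $N=N_Q(\Gamma(g(p)))$ segments as in the definition of $N_Q$. Let $u$ be a shallow point of the above arc. Then $|k_f(u)|\le C\eta^2$, while the other $k_{f'}(u)$ are at least $\kappa/2$. So $u$ is within $C\eta^2$ of $K_f$, and there is $q\in Z_f$ with

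$$
\|u-q\|\le C\eta,\qquad \ell_{fq}(u)\le C\eta^2.
$$

One of the segments contains a point $u'$ with $\ell_{fq}(u')\le CQ\eta^2$. By (7) and (8),

$$
\|u'-u\|\le C\sqrt Q\,\eta,\qquad |k_f(u')|\le CQ\eta^2.
$$

On any line parametrized by length, $k_f$ is a quadratic with leading coefficient $-\kappa$. The last inequality therefore holds on at most two intervals of the line, each of length at most $C\sqrt Q\,\eta$. It follows that the shallow points of the arc are covered by $2N$ balls of radius $C\sqrt Q\,\eta$.

Projecting the arc onto the line through its ends, we obtain

$$
D(p)\le L(p)+C\sqrt Q\,\eta\,N_Q(\Gamma(g(p))).
$$

With (16) this gives

$$
\int_SN_Q(\Gamma(g(p)))\,dp\ge\frac c{\sqrt Q\,\eta R}.
$$

On each $S_f$ the map $p\mapsto g(p)$ is injective and has a constant Jacobian, so (9) follows. The bound on $\sigma(\varepsilon_n)$ follows from (9) with $Q=2$ and from (5), because the gap is at least the objective error. $\square$

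If no inequalities are added, the bound on $\sigma$ carries over to every fixed $d>3$. Take $P\times[-1,1]^{d-3}$ and objectives in the first factor. The barrier splits into two terms, and the first three coordinates follow a trajectory in $P$.

## 6. Unequal Primal and Dual Rates

We finally show that the assumption $\lambda=1$ in Theorem 3 is essential. For $\lambda=d+2$, fixed weights can reproduce the central paths of the universal barrier of Nesterov and Nemirovskii [10]; see also [6].

We use two known facts about a point $s$ distributed uniformly in a convex body in $\mathbb R^d$.

- An affine function of $s$ deviates from its mean by at most $\sqrt{d(d+2)}$ standard deviations [7, Theorem 4.1].
- A nonnegative affine function of $s$ has mean at least $1/(d+1)$ times its maximum. This is the classical property of the centroid.

**Theorem 4.** *Let $P$ satisfy (1), let $\lambda=d+2$, and let $\varepsilon>0$. Then there are an extension and positive weights for which $\sigma(\varepsilon)\le(d+3)/2$.*

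**Proof.** First use all the inequalities $x_a=1-a^\top u\ge0$, $a\in P^\circ$, with Lebesgue measure in place of the weights. The least squares problem that defines $h$ then has the weight $x_a^{-d-1}\,da$.

The map $a\mapsto s=a/x_a$ takes $P^\circ$ onto $(P-u)^\circ$ and has Jacobian $x_a^{-d-1}$. Thus, after normalization, $s$ is uniform in $(P-u)^\circ$. We have $z=s^\top h$ and $1/\varphi=\|\mathbb Es\|$.

By (3), $\bar z=\mathbb Ez=\mathbb Ez^2$, so $z$ has variance $\bar z(1-\bar z)$. The first fact and the Cauchy–Schwarz inequality give

$$
\big|z-\tfrac12\big|\le\big|\bar z-\tfrac12\big|+\sqrt{d(d+2)}\,\sqrt{\bar z(1-\bar z)}\le\frac{d+1}2.
$$

Hence $|y|\le(d+2)/2$ for all $u$ and $a$.

Let $u$ lie on the boundary of $P_\delta=(1-\delta)P$. The function $1+s^\top u=1/x_a$ is nonnegative and has maximum $1/\delta$. By the second fact,

$$
u^\top\mathbb Es\ge\frac1{(d+1)\delta}-1.
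$$

Fix $\delta$ so that the right side exceeds $2d/\varepsilon$.

Now approximate Lebesgue measure weakly by finitely supported measures on $P^\circ$ that give positive mass to every original $a_i$. The first and second moments of $s$, and hence $h$, converge uniformly on the compact set $P_\delta$. A sufficiently close approximation therefore satisfies

$$
\|y\|_\infty\le\frac{d+3}2\ \text{ on }P_\delta,\qquad u^\top\mathbb Es>\frac d\varepsilon\ \text{ on }\partial P_\delta.
$$

Since $\|u\|\le d$, the second inequality gives $\varphi<\varepsilon$ on $\partial P_\delta$. It also gives $u^\top\nabla F>0$ there, so the minimizer of $F$ lies inside $P_\delta$. Every trajectory issues from this minimizer, and its gap decreases. Hence all points with $\varphi\ge\varepsilon$ belong to $P_\delta$. $\square$

Theorem 4 is an existence statement, and we make no claim about the number of added inequalities. On the polytope of Theorem 3 it gives $\sigma(\varepsilon_n)\le3$ with $\lambda=5$, whereas with $\lambda=1$ every extension and all weights give $\sigma(\varepsilon_n)\ge\sqrt n/\ln^3n$.

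## References

1. *Allamigeon X., Benchimol P., Gaubert S. and Joswig M.* Log-Barrier Interior Point Methods Are Not Strongly Polynomial // SIAM J. Appl. Algebra Geom., 2018, vol. 2, pp. 140–178.

2. *Allamigeon X., Dadush D., Loho G., Natura B. and Végh L.A.* Interior Point Methods Are Not Worse than Simplex // SIAM J. Comput., 2025; arXiv:2206.08810.

3. *Allamigeon X., Gaubert S. and Vandame N.* No Self-Concordant Barrier Interior Point Method Is Strongly Polynomial // Proc. 54th ACM Symposium on Theory of Computing, 2022.

4. *Deza A., Nematollahi E. and Terlaky T.* How Good Are Interior Point Methods? Klee–Minty Cubes Tighten Iteration-Complexity Bounds // Math. Programming, 2008, vol. 113, pp. 1–14.

5. *Evtushenko Yu.G., Moretti A. and Zhadan V.G.* Newton's Steepest Descent for Linear Programming // Dynamics of Non-Homogeneous Systems. Proceedings of ISA RAS, 1999, vol. 2, pp. 86–108 (revised 2003).

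6. *Güler O.* Barrier Functions in Interior Point Methods // Math. Oper. Res., 1996, vol. 21, pp. 860–885.

7. *Kannan R., Lovász L. and Simonovits M.* Isoperimetric Problems for Convex Bodies and a Localization Lemma // Discrete Comput. Geom., 1995, vol. 13, pp. 541–559.

8. *Lee Y.T. and Sidford A.* Solving Linear Programs with Sqrt(rank) Linear System Solves // arXiv:1910.08033, 2019.

9. *Megiddo N.* Pathways to the Optimal Set in Linear Programming // Progress in Mathematical Programming. Megiddo N. (ed.). Springer-Verlag, 1989, pp. 131–158.

10. *Nesterov Yu. and Nemirovskii A.* Interior-Point Polynomial Algorithms in Convex Programming. Philadelphia: SIAM, 1994.

11. *Powell M.J.D.* On the Number of Iterations of Karmarkar's Algorithm for Linear Programming // Math. Programming, 1993, vol. 62, pp. 153–197.

12. *Todd M.J. and Ye Y.* A Lower Bound on the Number of Iterations of Long-Step Primal-Dual Linear Programming Algorithms // Ann. Oper. Res., 1996, vol. 62, pp. 233–252.

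13. *Tunçel L. and Todd M.J.* Asymptotic Behavior of Interior-Point Methods: A View from Semi-Infinite Programming // Math. Oper. Res., 1996, vol. 21, pp. 354–381.

14. *Vanderbei R.J.* Affine-Scaling Trajectories Associated with a Semi-Infinite Linear Program // Math. Oper. Res., 1995, vol. 20, pp. 163–174.
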